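# Connected $k$-Median with Almost Disjoint Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the connected $k$-median problem, $n$ points of a metric space must be covered by $k$ clusters, each of which is connected in a given graph. With disjoint clusters the problem is NP-hard to approximate within $n^{1-\epsilon}$. Earlier algorithms for general graphs avoid this barrier by allowing unrestricted overlap. We determine how much overlap is needed.

For every fixed $\epsilon>0$ we compute, in expected polynomial time, $k$ connected clusters in which all but $\epsilon n$ points lie in exactly one cluster and no point lies in more than $O(\log n)$ clusters. The cost is $O(\log n)$ times that of the best disjoint clustering. Both logarithms are optimal. In particular, the $n^{1-\epsilon}$-hardness persists if every point may lie in $o(\log n)$ clusters. More generally, $t$ additional memberships suffice for the ratio $O(\frac nt\log\frac{2n}t\log n)$, and the ratio $\Omega(n/t)$ is necessary for $t=n^\alpha$ with $0<\alpha<1$.

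## 1 Introduction

Many data sets come with both a distance between the points and a network on them. Connected clustering uses the distance to measure the quality of a cluster and requires every cluster to be connected in the network. Ge et al. [6] proposed this model with the $k$-center objective, and Drexler et al. [5] studied it for an application in geodesy. With the $k$-median objective it is a standard model for contiguous districting [8].

**Definition 1 (Connected $k$-median).** An instance consists of a graph $G=(V,E)$ with $n\ge2$ vertices, a metric $d$ on $V$ unrelated to $G$, and an integer $k\le n$. A *clustering* consists of at most $k$ sets $V_i$ with centers $c_i\in V_i$ such that the sets cover $V$ and every $G[V_i]$ is connected. Its *cost* is $\sum_i\sum_{v\in V_i}d(v,c_i)$.

We assume that $G$ has at most $k$ components, and we allow distinct points at distance $0$. Logarithms are binary.

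Eube, Luo, Reineccius, Röglin and Schmidt [1] found that the approximability depends drastically on whether clusters may overlap. For disjoint clusters they proved $n^{1-\epsilon}$-hardness already for $k=2$, next to an upper bound of $O(n\log^2k)$. Later work showed that this variant is solvable for bounded treewidth [3], but polynomially hard to approximate on grids with holes [4].

For non-disjoint clusters, Eube et al. gave an $O(k^2\log n)$-approximation and, adapting a reduction of Gupta et al. [7], a lower bound of $\Omega(\log n)$. Chatterjee, Rezvan and Vakilian [2] obtained the ratio $O(\log^2n)$ with $O(k\log n)$ centers. Neither guarantee limits the overlap. They therefore say little to someone who wants a partition and can tolerate only a few shared vertices. This leads to our question.

> How much overlap is needed to make connected $k$-median approximable?

We measure overlap both per vertex and in total.

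**Definition 2 (Load and surplus).** The *load* $\ell(v)$ is the number of clusters containing $v$. The *surplus* of a clustering is $\sum_v(\ell(v)-1)$. For $b:V\to\{1,\dots,k\}$, let $\mathrm{OPT}_b$ be the minimum cost of a clustering with $\ell(v)\le b(v)$ for all $v$.

Thus $\mathrm{OPT}_1$ is the disjoint optimum and $\mathrm{OPT}_k$ is the non-disjoint optimum. With surplus $t$, at most $t$ vertices are shared.

### 1.1 Our results

| Permitted overlap | Approximation | Hardness |
|---|---|---|
| none | $O(n\log^2k)$ [1] | $n^{1-\epsilon}$ [1] |
| loads $o(\log n)$ | as above | $n^{1-\epsilon}$ (Theorem 3) |
| surplus $t=n^\alpha$ | $O(\frac nt\log^2n)$ (Theorem 5) | $\Omega(\frac nt)$ (Theorem 4) |
| surplus $\epsilon n$, loads $O(\log n)$ | $O(\log n)$ (Theorem 5) | $\Omega(\log n)$ [1] |

*Table 1: Ratios relative to the disjoint optimum, for fixed $\epsilon,\alpha\in(0,1)$.*

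We first show that the hardness of the disjoint problem survives a moderate amount of overlap. In the next two theorems the input includes a number $B>0$.

**Theorem 3.** *There is a constant $\zeta>0$ such that, for every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish $\mathrm{OPT}_1\le B$ from the case that every clustering with loads at most $\zeta\epsilon\log n$ costs at least $n^{1-\epsilon}B$. For every fixed $k\ge2$, the same holds with the load bound $k-1$.*

**Theorem 4.** *There is a constant $\zeta>0$ such that, for $k=2$ and every fixed rational $\alpha\in(0,1)$, it is NP-hard to distinguish $\mathrm{OPT}_1\le B$ from the case that every clustering with surplus at most $n^\alpha$ costs at least $\zeta n^{1-\alpha}B$.*

Our main result controls cost, surplus and load simultaneously, without additional centers.

**Theorem 5.** *Given an instance, a function $b$ and an integer $1\le t\le n$, one can compute in expected polynomial time a clustering with*

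1. *surplus at most $t$,*
2. *load $O(b(v)\log n)$ at every vertex $v$, and*
3. *cost $O\big(\frac nt\log\frac{2n}t\log n\big)\cdot\mathrm{OPT}_b$.*

For $b\equiv1$ and $t=\lfloor\epsilon n\rfloor$ this is the last row of Table 1. Together with Theorem 3, it shows that $\Theta(\log n)$ is the load at which the ratio drops from almost linear to logarithmic. The logarithmic ratio is optimal even with unlimited overlap, because the good solutions in the $\Omega(\log n)$-reduction of [1] are disjoint. For $t=n^\alpha$, a gap of $O(\log^2n)$ to Theorem 4 remains.

For $b\equiv k$ the theorem gives an $O(\log n)$-approximation for the non-disjoint problem. This removes the factor $k^2$ from [1], and the extra centers and one logarithm from [2]. The output is almost disjoint even if the optimum is not.

### 1.2 Outline

Section 2 proves Theorem 5. It uses three lemmas on connectivity that are proved in Appendix A. Appendix B contains the hardness results.

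## 2 Almost Disjoint Connected $k$-Median Problem

The algorithm has four steps.

**Step 1:** We split an LP solution into small equal *tokens* and partition the metric hierarchically into *cells*. The lowest cells are so large that few tokens cross their boundaries.

**Step 2:** A vertex becomes a *provisional center* if the tokens connect it only weakly to earlier parts of its cell.

**Step 3:** We connect the other vertices to provisional centers by random Steiner trees. The hierarchy and the Steiner trees each lose a logarithm, and we must keep these losses from multiplying. To this end only branching nodes are oversampled, with a sample common to all levels. Any other use of a token has, on each level, probability proportional to its LP value.

**Step 4:** We merge clusters until $k$ remain.

Choosing nearly open centers and then closing some in favor of successors follows Charikar et al. [9] and Eube et al. [1].

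### 2.1 Preparing the LP solution

If the edges $uv\in E$ with $d(u,v)=0$ form at most $k$ components on $V$, we output these components. Otherwise $\mathrm{OPT}_b>0$.

We use the LP of [1], extended by load constraints and a distance bound $M$. Let $\mathcal S_{v,c}$ be the family of vertex sets that meet every $v$–$c$ path of $G$, endpoints included.

$$
\begin{aligned}
\min\ &\textstyle\sum_{v,c}d(v,c)\,x_v^c\\
\text{s.t. }&\textstyle1\le\sum_cx_v^c\le b(v)&&\forall v,\\
&\textstyle\sum_cx_c^c\le k,\\
&\textstyle\sum_{u\in S}x_u^c\ge x_v^c&&\forall v,c,\ S\in\mathcal S_{v,c},\\
&x\ge0,\quad x_v^c=0\text{ if }d(v,c)>M.
\end{aligned}
$$

Minimum cuts give a separation oracle. We try every positive distance as $M$ and keep the solution minimizing $Z:=M+(\text{LP value})$. Taking for $M$ the largest distance paid in an optimal clustering shows that $Z\le2\,\mathrm{OPT}_b$.

**Tokens.** Put $\kappa=300n^2$, $\delta=2^{-13}$ and $K=\kappa/\delta$. For all $v,c$ create $\lceil Kx_v^c\rceil$ tokens with *vertex* $v$ and *label* $c$. For such a token $a$ write $d_a=d(v,c)$, and call it an *opening* if $v=c$. Let $N_v$ be the number of tokens of $v$. In the graph $H$, two tokens are adjacent if they have the same label and their vertices are adjacent in $G$.

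**Lemma 6.** *We have $K\le N_v\le2Kb(v)$ and $\sum_ad_a\le KZ$. There are at most $Kk+n$ openings. For each $v$, the graph $H$ contains disjoint paths from all $N_v$ tokens of $v$ to openings.*

*Proof.* The counts hold because rounding adds at most one token per pair $(v,c)$, and $K\ge n^2$.

Fix $v,c$ and a token set $Y$ meeting all paths from $(v,c)$-tokens to $(c,c)$-tokens. The vertices $u$ that have no $(u,c)$-token outside $Y$ form a member of $\mathcal S_{v,c}$. Hence $|Y|\ge\lceil Kx_v^c\rceil$. Apply Menger's theorem for each label. ∎

**Cells.** By Fakcharoenphol, Rao and Talwar [10], one can efficiently sample an ultrametric $d_T\ge d$ with $\mathbb E[d_T(u,v)]\le\gamma\log n\cdot d(u,v)$ for all $u,v$, where $\gamma\ge1$ is a constant. Set

$$
L_1=\left\lceil\log\tfrac{100n}t\right\rceil,\quad L_2=\lceil\log(100n)\rceil,\quad h=\lceil2\log n\rceil,
$$
$$
\Lambda=200\gamma Z\log n,\qquad D_i=2^i\beta L_1\Lambda/t .
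$$

The constant $\beta\ge1$ is fixed in Section 2.5. No hidden constant before that section depends on it.

The cells of level $h$ are the components of the graph joining all pairs at distance at most $M$. Their diameter is at most $nM\le D_h$. For $0\le i<h$, two points share a cell of level $i$ if they share one of level $h$ and their $d_T$-distance is at most $D_i$.

A cell $Q$ of level $i$ thus has diameter at most $D(Q):=D_i$. Cells of different levels are regarded as distinct. They form a forest, and $Q'\preceq Q$ means that $Q'$ equals $Q$ or is a descendant of it.

Let $v,c$ lie in the same cell of level $h$, as the vertex and label of a token always do. Put $\tau(v,c)=0$ if they share a cell of level $0$. Otherwise put $\tau(v,c)=D(Q)$ for their lowest common cell $Q$. Then $\tau\le2d_T$. Writing $\tau_a=\tau(v,c)$ for a token, Markov's inequality gives

$$\sum_a\tau_a\le K\Lambda\tag1$$

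with probability at least $0.99$. We resample until (1) holds.

The $K$ tokens of $v$ with the smallest $\tau_a$ are its *ports*. Let $r_v$ be their average $\tau$-value. The *home* $Q_v$ is the lowest cell $Q\ni v$ with $D(Q)\ge r_v/\delta$. If there is none, $Q_v$ is the cell of level $h$ containing $v$. Define

$$w_c(v)=\max\{D(Q_v),\tau(v,c)\}.$$

This is $D(Q)$ for the lowest cell $Q\succeq Q_v$ containing $c$. The cells containing $c$ form a chain, so

$$d(u,c)\le w_c(u),\qquad d(u,v)\le\max\{w_c(u),w_c(v)\},\tag2$$
$$\text{for }c\in Q:\qquad w_c(v)\le D(Q)\iff Q_v\preceq Q.\tag3$$

For a token write $w_a=w_c(v)$, and call the token *high* if $w_a>D_0$.

**Lemma 7.**

1. *At most $\kappa$ ports of $v$ have a label outside $Q_v$. The sum of $w_a$ over the ports of $v$ is at most $2KD(Q_v)$.*
2. *$\sum_vD(Q_v)\le nD_0+O(\Lambda)$.*
3. *$\sum_{a\text{ high}}w_a=O(K\Lambda)$. In particular, there are $O(K\Lambda/D_0)$ high tokens.*

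*Proof.* A label outside $Q_v$ is possible only if $Q_v$ has level below $h$, and then $\tau_a>r_v/\delta$. This holds for at most $\delta K=\kappa$ ports. Moreover $w_a\le D(Q_v)+\tau_a$ and $r_v\le D(Q_v)$. This proves the first part.

By the choice of the ports and (1), $K\sum_vr_v\le\sum_vN_vr_v\le K\Lambda$. If $D(Q_v)>D_0$, then $D(Q_v)<2r_v/\delta$. This gives the second part. It also gives $w_a\le\tau_a+2r_v/\delta$ for every high token of $v$, and summing proves the third. ∎

### 2.2 Finding provisional centers

For a cell $Q$ let

$$T_Q=\{v:Q_v=Q\},\qquad B_Q=\{v:Q_v\prec Q\},$$

and let $A_Q$ be the set of tokens $a$ with label in $Q$ and $w_a>D(Q)$. All tokens in $A_Q$ are high. For a fixed token $a$, the cells with $a\in A_Q$ form a chain of at most $h+1$ cells, and

$$\sum_{Q:\,a\in A_Q}D(Q)\le w_a.\tag4$$

Let $G_Q$ be the graph on $T_Q\cup B_Q\cup A_Q$ in which two nodes are adjacent if their underlying vertices are adjacent in $G$. Labels play no role for these edges.

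Order $V$ by the level of the home, breaking ties arbitrarily, and scan it in this order. A vertex $v\in T_Q$ becomes a *provisional center* if some set of fewer than $\kappa$ tokens separates it in $G_Q$ from $B_Q$ and from all earlier provisional centers in $T_Q$. This can be tested by a maximum flow.

Let $J$ be the set of provisional centers and $J_Q=J\cap T_Q$. If $T_Q\ne\emptyset$, then $B_Q\cup J_Q\neq\emptyset$, because the empty set separates a vertex from an empty target.

### 2.3 Obtaining connected clusters

Consider a graph with an independent set of at least two *terminals*. We call it *$\lambda$-element-connected* if no set of fewer than $\lambda$ non-terminals separates two terminals. A *terminal cut* is a partition of the terminals into two nonempty sides.

The following three lemmas are proved in Appendix A. The first is a known consequence of the reduction step of Hind and Oellermann [11]; see [12, 13].

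**Lemma 8.** *In a $\lambda$-element-connected graph one can efficiently find disjoint connected sets of non-terminals, called pieces, such that for every terminal cut at least $\lambda$ pieces have a neighbor on both sides.*

A *link* is a walk between two distinct terminals whose inner nodes are non-terminals. One inner node is designated as its *hub*, and the others are its *transit nodes*. We view links as edges of a multigraph on the terminals.

**Lemma 9.** *In a $\kappa$-element-connected graph one can efficiently find links such that the links crossing any terminal cut have at least $\kappa$ distinct hubs, and every non-terminal is a transit node of at most six links.*

**Lemma 10.** *Take such links on $N$ terminals and an integer $1\le L\le\kappa/60$. Sample every non-terminal independently with probability $60L/\kappa$. One can then efficiently draw a forest $F$ of links with sampled hubs such that:*

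1. *conditioned on the sample, each link is in $F$ with probability at most $1/L$;*
2. *the expected number of components of $F$ is at most $1+2^{-L}(N-1)$.*

**Selecting links.** For each cell with $T_Q\ne\emptyset$, identify $B_Q\cup J_Q$ into one node of $G_Q$. Then contract all edges between non-token nodes. The resulting non-token nodes, at most $|T_Q|+1$ of them, are the terminals. By the definition of $J$, fewer than $\kappa$ tokens cannot separate a terminal from the one containing $B_Q\cup J_Q$.

If there is only one terminal, no links are needed. Otherwise the graph is $\kappa$-element-connected, and we apply Lemma 9.

For $i=1,2$, draw a set $S_i$ containing each token independently with probability $p_i=60L_i/\kappa$. All cells use these same two samples. Lemma 10 gives forests $F_Q^1$ and $F_Q^2$, which we draw independently given the samples. Let $F_Q$ be a maximal forest with

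$$F_Q^1\subseteq F_Q\subseteq F_Q^1\cup F_Q^2 .$$

We abort if some $F_Q$ is not a spanning tree. Since $\sum_Q|T_Q|=n$, this has probability at most $2^{-L_2}n\le0.01$. Likewise,

$$\mathbb E\Big[\sum_Q|F_Q\setminus F_Q^1|\Big]\le2^{-L_1}n\le t/100.\tag5$$

**Growing clusters.** We process the cells by increasing level. At a cell $Q$, first create a cluster $C_j=\{j\}$ with center $j$ for each $j\in J_Q$. Call a cluster $C_j$ *local* if $Q_j\preceq Q$. Let $U_Q$ consist of $T_Q$ and the vertices of all tokens on links of $F_Q$. While some vertex of $U_Q$ is in no local cluster but has a $G$-neighbor in one, add it to that cluster.

The clusters stay connected. By induction, $B_Q$ is already covered by local clusters. Since $F_Q$ spans the terminals, every vertex of $U_Q$ has a path to $B_Q\cup J_Q$ in $G[U_Q\cup B_Q]$. Hence all of $U_Q$ gets covered by local clusters. In particular, every vertex $v$ has an *owner* $o(v)\in J$ with

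$$v\in C_{o(v)}\quad\text{and}\quad Q_{o(v)}\preceq Q_v.\tag6$$

We take $o(j)=j$ for $j\in J$.

Each membership of a vertex $u$ in a cluster is created at some cell, and at most one is created at $Q_u$. We call the others *extra*. The surplus is at most the number of extra memberships. A cluster that is local at $Q$ is local at all ancestors of $Q$, which gives the following property.

$(\ast)$ *Along any chain of cells, a vertex receives at most one extra membership.*

Charge each extra membership of $u$ created at $Q$ to a link of $F_Q$ and a token of $u$ on that link. It is a *hub membership* or a *transit membership* according to the role of the token.

Give a membership created at $Q$ the weight $D(Q)$, and let $W$ be the total weight. Then

$$\sum_{j\in J}|C_j|\,D(Q_j)\le W.\tag7$$

In an aborted run we count all these quantities as zero.

**Lemma 11.** *The expectations of $W$ and of the cost of the clusters $C_j$ are $O(nD_0+\Lambda)$. The expected number of extra memberships is at most $t/100+O(t/\beta)$.*

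*Proof.* By Lemmas 9 and 10, a token $a\in A_Q$ is a transit node in $F_Q$ with probability at most

$$6(p_1/L_1+p_2/L_2)=O(1/K).\tag8$$

*Weight.* By (4), (8) and Lemma 7, the transit memberships have expected weight $O(\Lambda)$. At a cell $Q$ there are at most $|F_Q|\le|T_Q|$ hub memberships and at most $|T_Q|$ memberships that are not extra. Over all cells these weigh at most $2\sum_vD(Q_v)=O(nD_0+\Lambda)$.

*Cost.* A membership created at $Q$ has its center in $Q$. It costs at most $D(Q)$ if it is not extra, and at most $d_a+D(Q)$ if it is charged to the token $a$. By (8), a token is charged for $O((h+1)/K)$ transit memberships in expectation. By $(\ast)$ it is charged for at most one hub membership, and only if it lies in $S_1\cup S_2$. The expected cost is therefore at most

$$\mathbb E[W]+O\Big(\frac{\log n}K\Big)\sum_ad_a=\mathbb E[W]+O(\Lambda).$$

*Number.* Every weight is at least $D_0$, so the expected number of transit memberships is $O(\Lambda/D_0)$. Hub memberships charged to the forests $F^1_Q$ use distinct high tokens of $S_1$. Their expected number is $O(L_1\Lambda/D_0)=O(t/\beta)$. The remaining hub memberships are bounded by (5). ∎

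We use the following Chernoff bound: a sum of independent $[0,1]$-variables with mean at most $\mu$ exceeds $6\mu+y$ with probability at most $2^{-y}$.

**Lemma 12.** *Except with probability $0.01$, every vertex $u$ lies in $O(b(u)\log n)$ clusters $C_j$.*

*Proof.* Fix $u$ and $i\in\{1,2\}$. We bound the memberships of $u$ charged to links of the forests $F_Q^i$.

Let $\nu(a)$ count the links from Lemma 9, over all cells, that have hub $a$ and a token of $u$ as a transit node. Then $\sum_a\nu(a)\le6(h+1)N_u$. Put $\theta(a)=1$ if $a$ is a token of $u$, and $\theta(a)=\min\{1,\nu(a)/L_i\}$ otherwise. The sum $\Theta=\sum_{a\in S_i}\theta(a)$ has mean at most

$$p_iN_u+\frac{p_i}{L_i}\,6(h+1)N_u=O(b(u)\log n).$$

Hence $\Theta=O(b(u)\log n)$, except with probability $1/(400n)$.

Condition on such a sample $S_i$. A hub occurs only along a chain of cells. So by $(\ast)$, the links with a given hub are charged for at most one membership of $u$. The hubs with $\theta=1$ thus account for at most $\Theta$ memberships.

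For the other hubs, let $X_Q$ indicate that $F_Q^i$ has a link through a token of $u$ whose hub has $\theta<1$. The $X_Q$ are independent, and by Lemma 10 their means sum to at most $\Theta$. Thus $\sum_QX_Q=O(b(u)\log n)$, except with probability $1/(400n)$. A union bound over $u$ and $i$ finishes the proof. ∎

### 2.4 Reducing the number of centers

If $|J|\le k$ we skip this step. Otherwise let $m=|J|-k$.

A *connector* $(c,U,R)$ consists of a label $c$, a set $U$ that is connected in $G$ and lies in the level-$h$ cell of $c$, and a set $R\subseteq U\cap J$ with $|R|\ge2$. Its *head* is the $j\in R$ minimizing $w_c(j)$, with ties going to the earliest vertex. The other members of $R$ are its *tails*. Put $U^+=\{u\in U:w_c(u)>D_0\}$.

**Lemma 13.** *Suppose that at least $3m$ provisional centers occur as tails in a family of connectors. Then we can obtain a clustering with $k$ clusters, where each connector $(c,U,R)$ creates new memberships only for vertices of $U^+$, at most one each, and increases the cost by at most*

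$$\sum_{j\in R}|C_j|\,w_c(j)+\sum_{u\in U^+}\min\Big\{w_c(u),\ d(u,c)+\max_{j\in R}w_c(j)\Big\}.\tag9$$

*Proof.* Let $X$ be the set of tails. For each $j\in X$, fix a connector $(c,U,R)$ with tail $j$ and a path in $G[U]$ from $j$ to the head. Let $u_j$ be the first vertex on the path with $w_c(u_j)\le w_c(j)$ and $o(u_j)\ne j$. It exists because the head qualifies. Define the successor $s(j)=o(u_j)$. By (6), $w_c(s(j))\le w_c(j)$.

Every subgraph of the graph with edges $\{j,s(j)\}$ has at most as many edges as vertices. So this graph can be 3-colored greedily. Choose $X'\subseteq X$ of size $m$ inside one color class. Then no successor of a member of $X'$ lies in $X'$.

For each connector, process the members of $X'$ that chose it by nondecreasing $w_c(j)$. Follow the path of $j$, and stop at the first vertex that is $u_j$ or was marked earlier for this connector. Mark the vertices strictly before the stopping vertex. Merge them and $C_j$ into a receiving cluster: that of $s(j)$ if we stopped at $u_j$, and otherwise the one that received the marked stopping vertex.

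The receiving cluster contains the stopping vertex, so it remains connected. By induction, its center $g$ is not in $X'$ and satisfies $w_c(g)\le w_c(j)$. By (2), moving $C_j$ costs at most $|C_j|w_c(j)$.

A vertex $u\notin C_j$ marked by $j$ has $o(u)\ne j$ and precedes $u_j$. Hence $w_c(u)>w_c(j)\ge D_0$, so $u\in U^+$. By (2), $d(u,g)$ is at most $w_c(u)$ and at most $d(u,c)+w_c(j)$. Finally, each vertex is marked at most once per connector. ∎

We obtain connectors from the LP. From now on, "port" means a port of a provisional center. Extend $H$ by a terminal for each $j\in J$, adjacent to its $K$ ports, and by one terminal adjacent to all openings. By Lemma 6 this graph is $K$-element-connected, and we apply Lemma 8.

Each piece has a single label $c$. Let $U$ be the set of its vertices, and let $R$ be the set of provisional centers with a port in it. If $|R|\ge2$, we identify the piece with the connector $(c,U,R)$.

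**Lemma 14.** *No piece contains two ports of the same center. There are at least $Km/4$ pairs of a piece and one of its tails. Each $j\in J$ is a tail of at most $2\kappa$ pieces.*

*Proof.* Consider the terminal cut that isolates $j$. It shows that the $K$ ports of $j$ lie in $K$ different pieces, each adjacent to another terminal. In particular, a piece with $|R|=1$ contains an opening. The pieces with $|R|\ge2$ therefore contain at least $K|J|-Kk-n\ge Km/2$ ports, and at least half of these belong to tails.

Fix $j$ and let $Q=Q_j$. By Lemma 7, at most $\kappa$ of its pieces have a label outside $Q$. Consider a piece with label $c\in Q$, tail $j$ and head $j'$. Then $w_c(j')\le w_c(j)=D(Q)$, so $Q_{j'}\preceq Q$ by (3). By the tie-breaking rule, $j'$ is in $B_Q$ or is an earlier provisional center in $T_Q$.

Take a path in the piece between the ports of $j$ and $j'$, and replace every token outside $A_Q$ by its vertex. By (3) this is a $j$–$j'$ walk in $G_Q$. It must meet the set of fewer than $\kappa$ tokens that made $j$ a provisional center. As pieces are disjoint, there are fewer than $\kappa$ such pieces. ∎

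**Lemma 15.** *One can draw a family of connectors that satisfies the hypothesis of Lemma 13 with probability at least $0.9$ and has the following properties.*

1. *The sum of (9) over the family has expectation $O(\Lambda+W)$.*
2. *$\sum|U^+|\le1+\xi$, for an integer variable $\xi\ge0$ with $\mathbb E[\xi]=O(\Lambda/D_0)$.*
3. *Except with probability $0.01$, every vertex $u$ lies in $O(b(u)+\log n)$ of the sets $U$.*

*Proof.* Let $\psi_a=w_a$ for high tokens and $\psi_a=0$ otherwise. If $a$ is a port of $j$, add $|C_j|w_a$ to $\psi_a$. By Lemma 7 and (7), $\sum_a\psi_a=O(K(\Lambda+W))$. For a piece $Y$, the value (9) is at most $\psi(Y)$, and $|U^+|$ is at most the number of high tokens in $Y$.

Call a piece with $|R|\ge2$ *small* if it has at most $3m$ tails, and *large* otherwise.

*Case 1: the small pieces account for at least $Km/8$ piece–tail pairs.* Choose each small piece independently with probability $q=1/(2\kappa)=O(1/K)$. Properties 1 and 2 follow by linearity of expectation. Property 3 follows from the Chernoff bound, since $u$ occurs in at most $N_u$ pieces.

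Let $n_j\le2\kappa$ be the number of small pieces with tail $j$, and let $X$ be the set of tails of the chosen pieces. Since $qn_j\le1$,

$$\mu:=\mathbb E|X|=\sum_j\big(1-(1-q)^{n_j}\big)\ge\frac q2\sum_jn_j\ge256m .$$

If $j$ and $j'$, possibly equal, are both tails of exactly $r$ small pieces, then the events $j\in X$ and $j'\in X$ have covariance

$$(1-q)^{n_j+n_{j'}-r}\big(1-(1-q)^r\big)\le qr .$$

Summing gives $\mathrm{Var}|X|\le3m\,q\sum_jn_j\le6m\mu$. By Chebyshev's inequality, $\Pr[|X|<\mu/2]\le24m/\mu<0.1$.

*Case 2: the large pieces account for at least $Km/8$ pairs.* Put $z=3m+1$. Root a spanning tree of each large piece. While at least $z$ ports lie strictly below the root, take a lowest node $g$ with at least $z$ ports strictly below it. Each child subtree of $g$ has at most $z$ ports. So we can remove child subtrees that together have between $z$ and $2z$ ports. Call the removed set a *chunk* with *apex* $g$.

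A large piece has more than $z$ ports, so it yields some number $r\ge1$ of chunks. At most $z$ ports remain, so the piece had at most $(2r+1)z\le12rm$ ports. Thus there are at least $K/96$ chunks in total, and they are disjoint.

Choose one chunk $Y$ uniformly at random. Let $U$ consist of the vertices of $Y$ and of its apex, and let $R$ be the centers with a port in $Y$. This single connector has at least $3m$ tails. The apex adds at most one vertex to $U^+$, and at most $M+\psi(Y)$ to (9). Each token lies in $Y$ with probability at most $96/K$, and $M\le\Lambda$. All three properties follow. ∎

### 2.5 Getting the final solution

*Proof of Theorem 5.* Run the four steps. By Lemmas 11, 13 and 15, the surplus is at most $1+\xi'$ for an integer variable $\xi'\ge0$ with

$$\mathbb E[\xi']\le t/100+O(t/\beta).$$

Fix $\beta$ so that this is at most $t/50$. Except with probability $0.02$ we then have $\xi'\le t-1$, and the surplus is at most $t$.

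By the same lemmas, the expected cost is

$$O(nD_0+\Lambda)=O\Big(\frac nt\log\frac{2n}t\log n\Big)\,Z .$$

The cost exceeds $100$ times this bound with probability at most $0.01$. By Lemmas 12 and 15, all loads are $O(b(v)\log n)$, except with probability $0.02$. Steps 3 and 4 fail with probability at most $0.01$ and $0.1$.

A run therefore succeeds with probability more than $1/2$. It takes polynomial time, and success can be checked because $Z$ is known. We repeat until a run succeeds. Since $Z\le2\,\mathrm{OPT}_b$, the theorem follows. ∎

## A Technical Lemmas

*Proof of Lemma 8.* For every edge between two non-terminals, either deleting or contracting it preserves $\lambda$-element-connectivity [11]; see also [13, Theorem 1.3]. Maximum flows tell us which operation works. Repeat until no such edge remains. The remaining non-terminals represent disjoint connected sets. Those with neighbors on both sides of a terminal cut separate the two sides in the reduced graph, so there are at least $\lambda$ of them. ∎

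The next proof splits trees into spiders, the building blocks of Klein and Ravi [14]. The choice of edge-disjoint paths to leaves is the one used for restricted Steiner trees [15].

*Proof of Lemma 9.* Apply Lemma 8 and consider a piece with at least two neighboring terminals. It suffices to connect these terminals by links inside the piece, using every node at most six times for transit. Then each piece that crosses a terminal cut contributes its own hub to that cut.

Take a tree whose leaves are these terminals and whose inner nodes lie in the piece. If it is a path, use it as one link with any inner node as the hub. Otherwise root it at a leaf and order the children of each node. A node is *branching* if it has at least two children. The branching nodes divide the tree into paths, which we call *segments*.

For a branching node $g$, let $\pi(g)$ go to the first child of $g$ and then always to the last child, until it reaches a leaf. For a leaf $g$, let $\pi(g)$ be trivial. These paths are edge-disjoint. Indeed, starting at any edge of $\pi(g)$ and going up, the first edge that leads to a non-last child identifies $g$.

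A branching node $g$ has the following *legs*:

- the path $\pi(g)$;
- for each segment going down from $g$ to a node $g'$, this segment followed by $\pi(g')$;
- if $g$ is the topmost branching node, the segment up to the root.

Order the legs of $g$ and join each consecutive pair into a link with hub $g$. Discard those whose two ends coincide. These links connect the end of $\pi(g)$ to the end of each such $\pi(g')$. By induction, the links connect all leaves, including the root.

A node is an inner node of at most one path $\pi(g)$, and this path is used in at most two legs. Apart from that, it is an inner node of at most one leg: the one containing its segment or, for a branching node, the segment above it. Each leg is used in at most two links, which gives the bound six. ∎

Random sampling after the reduction step was used by Cheriyan and Salavatipour [12] to obtain connected subgraphs. We need highly edge-connected subgraphs, and obtain them by a thinning argument familiar from percolation.

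*Proof of Lemma 10.* First consider a round in which hubs are sampled with probability $1/\kappa$ and their links are added. If there are $r\ge2$ components, each gets an outgoing link with probability at least $1-(1-1/\kappa)^\kappa\ge1/2$. The number of components drops by at least half the number that get one. So $r-1$ shrinks in expectation by a factor of at least $3/4$.

Sampling with probability $30L/\kappa$ dominates $30L$ such rounds. The number $r'$ of components it leaves thus satisfies

$$\mathbb E[r'-1]\le(3/4)^{30L}(N-1)\le2^{-12L}(N-1).\tag{10}$$

Now take the links whose hubs are sampled with probability $60L/\kappa$. Start with all terminals in one part. Split a part whenever its induced multigraph has a cut with fewer than $2L$ links. Let $P$ be the final number of parts.

Each part is a singleton or is $2L$-edge-connected. By the theorem of Tutte and Nash-Williams it has $L$ edge-disjoint spanning trees, which can be found in polynomial time [16]. Let $F$ consist of a uniformly random one from each part. This gives the first property, and $F$ has $P$ components.

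Suppose that $P\ge2$. Fewer than $2LP$ links join different parts, so at least $P/2$ parts have at most $8L$ outgoing links. Discard each sampled hub independently with probability $1/2$. Each of these parts loses all its outgoing links with probability at least $2^{-8L}$. If $I$ parts do so, the remaining multigraph has $r'$ components with $r'-1\ge I/2$.

The remaining hubs form a sample with probability $30L/\kappa$. Therefore (10) gives

$$\mathbb E[P-1]\le2^{8L+2}\,\mathbb E[r'-1]\le2^{2-4L}(N-1)\le2^{-L}(N-1).\qquad∎$$

## B Hardness Results

All reductions use one construction, which extends the 3-SAT gadget of [1]. Let $\mathcal F_1,\dots,\mathcal F_k$ be nonempty families of nonempty subsets of a set $X$, and let $\mu$ be a positive integer. The vertices are $X$ and $k$ *groups*. Group $i$ contains an anchor adjacent to all of $X$. For each $F\in\mathcal F_i$, it also contains $\mu$ clients whose neighborhood is $F$.

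Distances are $0$ inside $X$ and inside each group, $1$ between $X$ and a group, and $2$ between different groups. Put $B=|X|$.

**Lemma 16.**

1. *If the families have pairwise disjoint hitting sets, then $\mathrm{OPT}_1\le B$.*
2. *Let $0<q\le\min_i|\mathcal F_i|$. A clustering of cost less than $q\mu$ can be numbered $V_1,\dots,V_k$ so that $V_i\cap F=\emptyset$ for fewer than $q$ pairs $(i,F)$ with $F\in\mathcal F_i$.*

*Proof.* For the first part, let cluster $i$ consist of group $i$ and the $i$-th hitting set, centered at the anchor. Add the rest of $X$ to the first cluster.

For the second part, each group has more than $q\mu$ vertices and so must contain a center. Let $V_i$ be the cluster centered in group $i$. It is not a singleton, since otherwise the rest of the group would pay at least $q\mu$. If $V_i\cap F=\emptyset$, connectivity therefore excludes all $\mu$ clients of $(i,F)$ from $V_i$. Each of them pays at least $1$. ∎

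*Proof of Theorem 3.* Consider set cover instances with $N$ elements and sets in total. For some constant $\zeta_0>0$, it is NP-hard to distinguish whether $s$ sets suffice or more than $\zeta_0s\log N$ are needed [17]. As for the domatic number [18], we turn large covers into high loads by counting.

Let the sets be $A_a$ for $a\in\mathbb Z_k$, where $s\le k$. Put $X=\{1,\dots,s\}\times\mathbb Z_k$. For $i\in\mathbb Z_k$, the family $\mathcal F_i$ contains, for each element $y$, the set

$$\{(r,a)\in X:y\in A_{a+i}\}.$$

If $A_{a_1},\dots,A_{a_s}$ is a cover, then the sets $\{(r,a_r-i):1\le r\le s\}$ are pairwise disjoint hitting sets. Hence $\mathrm{OPT}_1\le B$.

In the other case, every hitting set has more than $\zeta_0s\log N$ elements. Apply Lemma 16 with $q=1$. In any clustering of cost less than $\mu$, each cluster contains a hitting set. Since $|X|=sk$, the average load on $X$ exceeds $\zeta_0\log N$.

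Choose $\mu=N^{\lceil5/\epsilon\rceil}$. For $N\ge3$ we have $B\le N^2$ and $n\le\mu N^3$. Thus $n^{1-\epsilon}B\le\mu^{1-\epsilon}N^5\le\mu$ and $\log n\le(9/\epsilon)\log N$. The first claim follows with $\zeta=\zeta_0/9$.

Now fix $k\ge2$. Guruswami and Lee [19] show that it is NP-hard to distinguish two cases for a $2k$-uniform hypergraph: some $k$-coloring puts all colors on every hyperedge, or every $k$-coloring has a monochromatic hyperedge. Let $X$ be its vertex set, and let every $\mathcal F_i$ be its edge set. Choose $\mu$ as above, with $N$ equal to $k$ plus the number of vertices and hyperedges.

In the first case, the color classes are disjoint hitting sets. Conversely, take a clustering of cost less than $\mu$ with loads at most $k-1$. Color each $v\in X$ with an index $i$ such that $v\notin V_i$. Every $V_i$ meets every hyperedge, so no hyperedge is monochromatic. ∎

*Proof of Theorem 4.* Consider 3-CNF formulas with $a$ variables and $5a/3$ clauses in which every variable occurs five times. For some $\eta\in(0,1]$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\eta a$ clauses [20].

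Let $X$ be the set of literals, $\mathcal F_1$ the clauses and $\mathcal F_2$ the pairs $\{x,\bar x\}$. Under a satisfying assignment, the true and the false literals are disjoint hitting sets. In that case $\mathrm{OPT}_1\le B=2a$.

Put $q=\eta a/20$, and suppose that a clustering has cost less than $q\mu$ and surplus at most $q$. Number it as in Lemma 16, and set $x$ to true exactly if $x\in V_1$. If both literals of a variable lie in $V_1$, then either $V_2$ misses this pair or one of the literals is shared. So there are fewer than $2q$ such variables.

A clause that meets $V_1$ and contains none of these variables is satisfied. Hence fewer than $q+10q<\eta a$ clauses are violated. For a no-instance, surplus at most $q$ therefore forces cost at least $q\mu$.

We have $n=2a+2+8a\mu/3$. Choose the largest $\mu$ with $n^\alpha\le q$. For large $a$ this gives $\mu\ge1$, $n^\alpha\ge q/2$ and $n\le6a\mu$, and the instance has polynomial size. Then $q\mu\ge\eta n/120$ and $B\le80n^\alpha/\eta$. The theorem follows with $\zeta=\eta^2/9600$. ∎
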